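# A Fourth-Power Law for the Sensitivity Threshold of Gradient Tracking Methods with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic optimization with decision-dependent distributions has a unique performative stable solution when the normalized average sensitivity $\theta=L\epsilon_{\rm avg}/\mu$ is below one. A central learner reaches it with one constant step size for every $\theta<1$. We ask how much of this range a network loses at a given step size $\gamma$. On rings and other circulant networks with spectral gap $1-\rho$, and for $\gamma L$ below a fixed multiple of $1-\rho$, we determine the loss up to absolute constants. It is $(\gamma L)^4/(1-\rho)^4$ for gradient tracking, $(\gamma L)^4/(1-\rho)^3$ for EXTRA, and $\min\{1,\gamma L^2/(\mu(1-\rho))\}$ for distributed stochastic gradient descent. In particular, gradient tracking converges with step sizes of order $(1-\rho)(1-\theta)^{1/4}/L$, whereas earlier guarantees require $\gamma=\mathcal O((1-\theta)\mu/L^2)$. The exponent $1/4$ is optimal, and no constant step size covers all $\theta<1$. The obstruction is nonlinear: when the expected gradients are affine, gradient tracking and EXTRA lose nothing.

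**Key words.** Decision-dependent distributions, gradient tracking, EXTRA, performative stable solution, stability threshold.

## 1 Introduction

Learners in a network often influence the populations that supply their data. In distributed stochastic optimization with decision-dependent distributions (distributed SO-DD), agent $i$ has a loss $\ell_i$ and receives samples from $\mathcal D_i(x)$ after deploying the decision $x$. The agents seek the performative stable solution

$$x_{ps}=\arg\min_{x\in\mathbb R^d}\frac1n\sum_{i=1}^n\mathbf E_{\xi\sim\mathcal D_i(x_{ps})}[\ell_i(x;\xi)].\tag{1}$$

Suppose that the losses are $L$-smooth, their average is $\mu$-strongly convex, and the maps $\mathcal D_i$ have average Lipschitz constant $\epsilon_{\rm avg}$. Then (1) has a unique solution whenever $\theta:=L\epsilon_{\rm avg}/\mu<1$.

For one learner, this solution concept is due to Perdomo et al. [11]. Mendler-Dünner et al. [9] prove that $\theta<1$ is the sharp condition for repeated gradient descent. Drusvyatskiy and Xiao [4] interpret the distribution shift as a gradient error of relative size $\theta$. Any step size $\gamma\le1/L$ works throughout the range $\theta<1$ (see (4) below), so the learner need not know the sensitivity.

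For networks, Li, Yau and Wai [7] show that only the average sensitivity matters. They analyze distributed stochastic gradient descent with greedy deployment (DSGD-GD). Deng and Liu [3] introduce and analyze its gradient tracking counterpart, DSGTD-GD. Both analyses require $\gamma=\mathcal O((1-\theta)\mu/L^2)$, in addition to conditions involving the network. Deng and Liu also test a variant of EXTRA [12], called EXTRA-GD, for which they know of no guarantee. They observe comparable rates for the three methods and leave a theoretical comparison open.

For static distributions, gradient tracking is well understood. Its dependence on the network is studied in [1, 2, 6]. Tian, Chai and Xu [13] find exact worst-case rates for strongly convex local functions and show that quadratics attain them. Li, Meng and Xie [8] apply tracking, with sufficiently small step sizes, to fixed points of an average of operators. These works do not address the following question, which to our knowledge is new.

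*At a given constant step size, up to which sensitivity $\theta^*$ does a distributed method remain stable?*

We obtain the following answers.

- For a family of methods containing DSGTD-GD and EXTRA-GD, we identify a network gain $\Gamma$ that governs the threshold. These methods converge linearly, up to the noise level, once $1-\theta$ exceeds a constant multiple of $(\gamma^2L^2\Gamma)^2$ (Theorem 1). This condition does not involve $L/\mu$.
- We construct smooth instances with $\theta<1$ on which the iterates diverge exponentially (Theorem 3). On circulant networks they match Theorem 1 up to an absolute constant. In the same step size range, no affine instance diverges (Theorem 2). In contrast with [13], quadratic problems are therefore not the worst case.
- We determine the order of $1-\theta^*$ for the three methods compared in [3], and find three different answers (Theorem 5).

Section 2 describes the setting. Sections 3 and 4 treat convergence and divergence. Section 5 compares the methods, and Section 6 concludes. Three elementary lemmas are proved in Appendix A.

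A bold letter $\mathbf v$ denotes a stack of local vectors $v_1,\dots,v_n$. Its average is $\bar v$, and $\bar{\mathbf v}$ consists of $n$ copies of $\bar v$. Stacks carry the normalized norm $\|\mathbf v\|^2=\frac1n\sum_i\|v_i\|^2$ and the corresponding inner product. For matrices, $\|\cdot\|$ is the operator norm. The imaginary unit is $\mathrm i$, and $z^*$ is the conjugate of $z$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. The symbol $C_0$ denotes a finite constant that may depend on the instance, the algorithm and the initial point, but not on time.

## 2 Preliminaries and algorithms

Put $f_i(x;x'):=\mathbf E_{\xi\sim\mathcal D_i(x')}[\ell_i(x;\xi)]$ and $f:=\frac1n\sum_if_i$. Gradients are taken in the first argument. Let $R_i(x):=\nabla f_i(x;x)$ and $R:=\frac1n\sum_iR_i$.

**Assumption 1. [Weight matrix]** The matrix $\mathbf W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1/3$. We write $\rho:=\max_{j\ge2}|\lambda_j|$.

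**Assumption 2. [Losses, distribution maps and noise]** For all agents and all arguments:

- (a) $f(\cdot\,;x')$ is $\mu$-strongly convex;
- (b) $\|\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi')\|\le L(\|x-x'\|+\|\xi-\xi'\|)$;
- (c) the Wasserstein-1 distance between $\mathcal D_i(x)$ and $\mathcal D_i(x')$ is at most $\epsilon_i\|x-x'\|$, and $\theta:=L\epsilon_{\rm avg}/\mu<1$, where $\epsilon_{\rm avg}:=\frac1n\sum_i\epsilon_i$;
- (d) $\mathbf E_{\xi\sim\mathcal D_i(x)}\|\nabla\ell_i(x;\xi)-R_i(x)\|^2\le\sigma^2$.

Assumption 1 is stronger than the network assumption of [3], but it covers the ring with weights $1/3$ used in the experiments there. Conditions (a)–(c) are those of [3, 7], with $f$ normalized as in [7]. Those papers let the variance grow with $\|x-x_{ps}\|$. We bound it uniformly in order to isolate the effect of the network, since growing variance can destabilize even one learner in mean square.

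Set
$$\Lambda:=L(1+\max_i\epsilon_i),\qquad \bar\mu:=(1-\theta)\mu,\qquad V(x):=f(x;x_{ps})-f(x_{ps};x_{ps}).$$
By [4, Lemma 2.1],

$$\|\nabla f_i(x;x')-\nabla f_i(y;y')\|\le L\|x-y\|+L\epsilon_i\|x'-y'\|.\tag{2}$$

Hence each $R_i$ is $\Lambda$-Lipschitz and, as observed in [4],
$$\|R(x)-\nabla V(x)\|\le\theta\mu\|x-x_{ps}\|\le\theta\|\nabla V(x)\|.$$
Squaring gives

$$2\langle\nabla V(x),R(x)\rangle\ge\|R(x)\|^2+(1-\theta^2)\|\nabla V(x)\|^2.\tag{3}$$

For $\gamma\le1/L$, a gradient step on $V$ is a $(1-\gamma\mu)$-contraction. Therefore

$$\|x-\gamma R(x)-x_{ps}\|\le(1-\gamma\bar\mu)\|x-x_{ps}\|.\tag{4}$$

### 2.1 The algorithms

Under greedy deployment, agent $i$ computes $g_{i,k}=\nabla\ell_i(x_{i,k};\xi_{i,k+1})$ with $\xi_{i,k+1}\sim\mathcal D_i(x_{i,k})$. The samples are conditionally independent given the past, and $\mathbf x_0$ is deterministic. DSGD-GD is the recursion $\mathbf x_{k+1}=\mathbf W\mathbf x_k-\gamma\mathbf g_k$. DSGTD-GD is

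$$\mathbf x_{k+1}=\mathbf W(\mathbf x_k-\gamma\mathbf y_k),\qquad\mathbf y_{k+1}=\mathbf W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k,\qquad\mathbf y_0=\mathbf g_0.$$

As in the unified frameworks of [2, 14], eliminating $\mathbf y_k$ gives a recursion of the form

$$\begin{aligned}\mathbf x_1&=\mathbf B\mathbf x_0-\gamma\mathbf C\mathbf g_0,\\ \mathbf x_{k+2}&=\mathbf B_1\mathbf x_{k+1}-\mathbf B_0\mathbf x_k-\gamma\mathbf C(\mathbf g_{k+1}-\mathbf g_k).\end{aligned}\tag{5}$$

Call $\zeta\in\mathbb C$ *admissible* if $|\zeta|<1$ and either $\operatorname{Re}\zeta\ge0$ or $\zeta\in[-1/3,0]$. We call (5) a *corrected method* if two conditions hold:

- $\mathbf B,\mathbf B_1,\mathbf B_0,\mathbf C$ are real polynomials in $\mathbf W$, with eigenvalues $1,2,1,1$ on the all-ones vector;
- on the $j$-th eigenvector of $\mathbf W$, $j\ge2$, the matrices $\mathbf B_1,\mathbf B_0,\mathbf C$ have eigenvalues $2\operatorname{Re}\zeta_j,\ |\zeta_j|^2,\ c_j$, with $\zeta_j$ admissible and $|c_j|\le1$.

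Table 1 gives examples, with $\tilde{\mathbf W}=(\mathbf I+\mathbf W)/2$ and $\tilde\lambda_j=(1+\lambda_j)/2$.

Table 1: Corrected methods.

| Method | $\mathbf B$ | $\mathbf B_1$ | $\mathbf B_0$ | $\mathbf C$ | $\zeta_j$ |
|---|---|---|---|---|---|
| DSGTD-GD | $\mathbf W$ | $2\mathbf W$ | $\mathbf W^2$ | $\mathbf W$ | $\lambda_j$ |
| EXTRA-GD | $\mathbf W$ | $2\tilde{\mathbf W}$ | $\tilde{\mathbf W}$ | $\mathbf I$ | $\tilde\lambda_j+\mathrm i(\tilde\lambda_j-\tilde\lambda_j^2)^{1/2}$ |
| Exact diffusion [15] | $\tilde{\mathbf W}$ | $2\tilde{\mathbf W}$ | $\tilde{\mathbf W}$ | $\tilde{\mathbf W}$ | as for EXTRA-GD |

Every corrected method satisfies $\bar x_{k+1}=\bar x_k-\gamma\bar g_k$. We associate with it the quantities

$$\Delta:=\min_{j\ge2}(1-|\zeta_j|),\qquad\Gamma_j:=\frac{|c_j|}{(1-|\zeta_j|)\,|1-\zeta_j|},\qquad\Gamma:=\max_{j\ge2}\Gamma_j,$$

and the functions $Q_j(p):=(p-1)/[(p-\zeta_j)(p-\zeta_j^*)]$.

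### 2.2 The sensitivity threshold

A method is *stable* on an instance if $\sup_k\mathbf E\|\mathbf x_k\|^2<\infty$ for every $\mathbf x_0$. Fix $\mathbf W,\gamma,\mu,L$. Let $\mathcal P(\theta_0)$ be the class of instances, in any dimension, that satisfy Assumption 2 with $\max_i\epsilon_i\le1$ and $\theta\le\theta_0$. The *sensitivity threshold* of the method is

$$\theta^*:=\sup\{\theta_0\in[0,1):\text{the method is stable on all of }\mathcal P(\theta_0)\},$$

with $\sup\emptyset=0$. By (4), a central learner has $\theta^*=1$ for every $\gamma\le1/L$.

## 3 Convergence of corrected methods

Write $\mathbf d_k:=\mathbf x_k-\bar{\mathbf x}_k$, $v_k:=\frac1n\sum_iR_i(x_{i,k})$, and
$$\eta:=\gamma^2\Lambda^2\Gamma .$$
The idea is as follows. The shift can turn the mean direction away from $\nabla V$ until the cosine of the angle between them is $\sqrt{1-\theta^2}$. Disagreement is proportional to the velocity of the average, so it adds a relative error of order $\eta$. Stability should then depend on how $\eta$ compares with $\sqrt{1-\theta^2}$.

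### 3.1 General instances

We use a small-gain argument in weighted norms, a technique applied to gradient tracking in [10]. Let $q:=(1-\gamma\bar\mu/2)^{1/2}$. For a random sequence $z$, define

$$\|z\|_T^2:=\sum_{k=0}^Tq^{-2k}\mathbf E\|z_k\|^2,\qquad Z_T:=\sum_{k=0}^Tq^{-2k}.$$

All such norms below are finite, by Lipschitz continuity and Assumption 2(d).

**Lemma 1.** *Let Assumptions 1 and 2 hold, and run a corrected method with $\gamma\Lambda\le\Delta/20$. Then, for every $T$,*

(i):
$$\|v\|_T^2\le C_0+\frac{12\Lambda^2}{1-\theta^2}\|\mathbf d\|_T^2+\frac{\sigma^2}nZ_T.$$

(ii):
$$\Lambda^2\|\mathbf d\|_T^2\le C_0+1200\,\eta^2\Big(\|v\|_T^2+\frac{\sigma^2}nZ_T\Big)+\frac{384\gamma^2\Lambda^2\sigma^2}\Delta Z_T.$$

*Proof.* Split $\mathbf g_k=\mathbf a_k+\mathbf b_k+\mathbf e_k$, where $a_{i,k}=R_i(\bar x_k)$ and $b_{i,k}=R_i(x_{i,k})-R_i(\bar x_k)$. Then
$$v_k=R(\bar x_k)+\bar b_k,\qquad \|\bar b_k\|\le\|\mathbf b_k\|\le\Lambda\|\mathbf d_k\|.$$
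The $\mathbf e_k$ are martingale differences with $\mathbf E\|\mathbf e_k\|^2\le\sigma^2$ and $\mathbf E\|\bar e_k\|^2\le\sigma^2/n$.

**Part (i).** Put $s=1-\theta^2$. By (3), Young's inequality and $\|R(\bar x_k)\|^2\ge\frac12\|v_k\|^2-\|\bar b_k\|^2$,

$$\langle\nabla V(\bar x_k),v_k\rangle\ge\frac s4\|\nabla V(\bar x_k)\|^2+\frac14\|v_k\|^2-\frac3{2s}\|\bar b_k\|^2.$$

The function $V$ is $L$-smooth and satisfies $\|\nabla V\|^2\ge2\mu V$. Since $s\mu\ge\bar\mu$ and $\gamma L\le1/4$, we get

$$\mathbf EV(\bar x_{k+1})\le q^2\,\mathbf EV(\bar x_k)-\frac\gamma8\mathbf E\|v_k\|^2+\frac{3\gamma\Lambda^2}{2s}\mathbf E\|\mathbf d_k\|^2+\frac{\gamma\sigma^2}{8n}.$$

Multiply by $8q^{-2k}/\gamma$ and sum over $k\le T$. The terms in $V$ telescope, which gives (i).

**Part (ii).** We solve the disagreement recursion exactly, as [1] does for static gradient tracking. Project (5) onto the $j$-th eigenvector, $j\ge2$, and drop the index $j$. Let $\pi_k=\sum_{l=0}^k\zeta^l(\zeta^*)^{k-l}$ and $\pi_{-1}=0$. For $k\ge1$, induction gives

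$$d_k=d_k^0-\gamma c\sum_{l=0}^{k-2}\pi_{k-2-l}(a_{l+1}-a_l)-\gamma c\sum_{l=0}^{k-1}(\pi_{k-1-l}-\pi_{k-2-l})(b_l+e_l).\tag{6}$$

Here $d_k^0$ is a combination of $\pi_{k-1}$ and $\pi_{k-2}$ with coefficients determined by $\mathbf x_0$, and we set $d_0^0=d_0$.

Let $\bar r=(1+|\zeta|)/2$. Since $1-q\le\gamma\mu/2\le\Delta/40$, we have $q-\bar r\ge\frac25(1-|\zeta|)$. Lemma 3 then shows that $\|\mathbf d^0\|_T\le C_0$ and

$$|c|\sum_{l\ge2}q^{-l}|\pi_{l-2}|\le\frac{4|c|}{|1-\zeta|(q-\bar r)}\le10\Gamma,\qquad\sum_{l\ge1}q^{-l}|\pi_{l-1}-\pi_{l-2}|\le\frac4{q-\bar r}\le\frac{10}\Delta.$$

By Minkowski's inequality, these sums bound the norms of the two convolutions in each mode. The modes are orthogonal, so the bounds also hold for stacks. Martingale differences are orthogonal too, so at each time the noise part of (6), summed over modes, has second moment at most
$$16\gamma^2\sigma^2\sum_{l\ge0}(1-\Delta/2)^{2l}\le32\gamma^2\sigma^2/\Delta.$$
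Finally, $\mathbf E\|\mathbf a_{l+1}-\mathbf a_l\|^2\le\gamma^2\Lambda^2(\mathbf E\|v_l\|^2+\sigma^2/n)$. Altogether,

$$\|\mathbf d\|_T\le C_0+10\gamma^2\Lambda\Gamma\Big(\|v\|_T^2+\frac{\sigma^2Z_T}n\Big)^{1/2}+\frac{10\gamma\Lambda}\Delta\|\mathbf d\|_T+\Big(\frac{32\gamma^2\sigma^2Z_T}\Delta\Big)^{1/2}.$$

The coefficient $10\gamma\Lambda/\Delta$ is at most $1/2$. Absorbing that term and squaring proves (ii). $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run a corrected method with*

$$\gamma\Lambda\le\frac\Delta{20},\qquad170\,\eta\le\sqrt{1-\theta^2}.\tag{7}$$

*Then the method is stable, and*

$$\mathbf E\|\bar x_k-x_{ps}\|^2\le C_0\Big(1-\frac{\gamma\bar\mu}2\Big)^k+\frac{\gamma\sigma^2}{n\bar\mu}+\frac{10^4\sigma^2}{\bar\mu^2}\Big(\frac{\gamma^2\Lambda^2}\Delta+\frac{\eta^2}n\Big).\tag{8}$$

*If $\sigma=0$, then also $\|\mathbf d_k\|^2\le C_0(1-\gamma\bar\mu/2)^k$.*

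*Proof.* Insert part (i) of Lemma 1 into part (ii). By (7), $14400\eta^2/(1-\theta^2)\le1/2$, so

$$\Lambda^2\|\mathbf d\|_T^2\le C_0+\sigma^2Z_T\Big(\frac{768\gamma^2\Lambda^2}\Delta+\frac{4800\eta^2}n\Big).\tag{9}$$

By (4) and convexity of the square,

$$\mathbf E\|\bar x_{k+1}-x_{ps}\|^2\le(1-\gamma\bar\mu)\mathbf E\|\bar x_k-x_{ps}\|^2+\frac{\gamma\Lambda^2}{\bar\mu}\mathbf E\|\mathbf d_k\|^2+\frac{\gamma^2\sigma^2}n.$$

Unrolling this recursion and using $1-\gamma\bar\mu\le q^2$, we obtain

$$\mathbf E\|\bar x_{T+1}-x_{ps}\|^2\le C_0q^{2T}+\frac{\gamma\sigma^2}{n\bar\mu}+\frac{\gamma\Lambda^2}{\bar\mu}q^{2T}\|\mathbf d\|_T^2.$$

Now (8) follows from (9) and $q^{2T}Z_T\le2/(\gamma\bar\mu)$. The other claims follow from (8), (9) and $\mathbf E\|\mathbf d_T\|^2\le q^{2T}\|\mathbf d\|_T^2$. $\square$

For DSGTD-GD we have $\Delta=1-\rho$ and $\Gamma\le\Delta^{-2}$. Thus (7) holds whenever

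$$\gamma\le\frac{(1-\rho)(1-\theta)^{1/4}}{20\Lambda}.\tag{10}$$

With the largest such step and no noise, accuracy $\varepsilon$ is reached in
$$\mathcal O\Big(\frac{\Lambda}{\mu(1-\rho)(1-\theta)^{5/4}}\ln\frac{C_0}\varepsilon\Big)$$
iterations. By comparison, [3, Theorem 1] requires $\gamma\le\bar\mu/(2\Lambda^2)$, so its time constant is at least of order $\Lambda^2/(\mu^2(1-\theta)^2)$. It also imposes a step size bound quadratic in $1-\rho$. The factor $(1-\rho)^{-1}$ in the $\gamma^2$ term of (8) agrees with the static results [1, 2, 6].

### 3.2 Affine instances

Call an instance *affine* if $\nabla f_i(x;x')=H_ix+A_ix'+\text{const}_i$ for every $i$. This covers quadratic losses with linear location shifts, including the Gaussian mean estimation problem of [3, 7]. For such instances the second condition in (7) is unnecessary.

**Theorem 2.** *Let Assumptions 1 and 2 hold for an affine instance, with any $\theta<1$. Every corrected method with $\gamma\Lambda\le\Delta/20$ is stable. If $\sigma=0$, all agents converge linearly to $x_{ps}$.*

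*Proof.* Translate so that $x_{ps}=0$. Put $J_i=H_i+A_i$, and let $\mathbf J$ act on stacks by $(\mathbf J\mathbf x)_i=J_ix_i$. Each $H_i$ is symmetric and $\bar H\succeq\mu I$. By (2), $\|H_i\|\le L$ and $\|A_i\|\le L\epsilon_i$.

The state $(\bar x_k,\mathbf d_k,\mathbf d_{k+1})$ evolves by a linear map $\mathcal A_\gamma$, polynomial in $\gamma$, plus noise of bounded second moment. It suffices to show that $\mathcal A_\gamma$ has spectral radius below one.

The map $\mathcal A_0$ is the direct sum of the identity on $\bar x$ and a block with eigenvalues $\zeta_j,\zeta_j^*$. By first-order perturbation of a semisimple eigenvalue [5, Chapter II], the eigenvalues of $\mathcal A_\gamma$ near $1$ are $1-\gamma\lambda+o(\gamma)$, where $\lambda$ is an eigenvalue of $\bar J$. Since $\operatorname{Re}\lambda\ge\bar\mu$, the claim holds for small $\gamma$. By continuity, it remains to exclude eigenvalues $p$ with $|p|=1$ whenever $0<\varkappa:=\gamma\Lambda/\Delta\le1/20$.

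Such an eigenvalue gives a nonzero complex solution $p^k\mathbf x$, where $\mathbf x=\bar{\mathbf x}+\mathbf d$ satisfies

$$(p-1)\bar x=-\gamma(\bar J\bar x+\overline{\mathbf J\mathbf d}),\qquad\mathbf d=-\mathbf K\mathbf J\mathbf x.\tag{11}$$

Here $\mathbf K$ vanishes on the all-ones vector and multiplies the $j$-th eigenvector of $\mathbf W$ by $\gamma c_jQ_j(p)$. Put $v=|p-1|/\gamma$. Lemma 4(i) gives

$$\Lambda\|\mathbf K\|\le\frac12,\qquad\|\mathbf K\|\le\frac{\gamma^2v}{\Delta^2},\qquad|\operatorname{Re}\langle\mathbf a,\mathbf K\mathbf a\rangle|\le\frac{3\gamma^3v^2}{\Delta^3}\|\mathbf a\|^2\quad\text{for all }\mathbf a.$$

Hence $\|\mathbf d\|\le2\Lambda\|\mathbf K\|\|\bar x\|$. In particular $\bar x\neq0$, and we normalize $\|\bar x\|=1$. Then $\Lambda\|\mathbf d\|\le2\varkappa^2v$.

Let $D:=\operatorname{Re}\langle\bar x,\bar J\bar x\rangle\ge\bar\mu>0$ and $N_i:=A_i+L\epsilon_iI$. Expanding the squares and using $\|A_i\|\le L\epsilon_i$ shows that

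$$\max\{\|N_i\bar x\|^2,\|N_i^\top\bar x\|^2\}\le2L\epsilon_i\operatorname{Re}\langle\bar x,N_i\bar x\rangle.$$

Moreover, $\bar J=S+\bar N$ with $0\preceq S:=\bar H-L\epsilon_{\rm avg}I\preceq\Lambda I$. It follows that $\|S\bar x\|^2\le\Lambda D$, and that the averages of $\|N_i\bar x\|^2$ and $\|N_i^\top\bar x\|^2$ are at most $2\Lambda D$. Since $J_i-J_i^\top=N_i-N_i^\top$, we get

$$\|(\mathbf J-\mathbf J^\top)\bar{\mathbf x}\|\le3\sqrt{\Lambda D}.$$

The first equation in (11) gives $v\le(1+\sqrt2)\sqrt{\Lambda D}+2\varkappa^2v$, and so $v\le3\sqrt{\Lambda D}$.

Take the inner product of that equation with $\bar x$, and use $\operatorname{Re}(p-1)=-\gamma^2v^2/2$. With $\mathbf a=\mathbf J\bar{\mathbf x}$ and $\mathbf d=-\mathbf K\mathbf a-\mathbf K\mathbf J\mathbf d$, this yields

$$\begin{aligned}D&=\frac{\gamma v^2}2+\operatorname{Re}\langle(\mathbf J-\mathbf J^\top)\bar{\mathbf x},\mathbf d\rangle+\operatorname{Re}\langle\mathbf a,\mathbf K\mathbf a\rangle+\operatorname{Re}\langle\mathbf a,\mathbf K\mathbf J\mathbf d\rangle\\&\le\Big(\frac92\varkappa+18\varkappa^2+27\varkappa^3+18\varkappa^4\Big)D<D.\end{aligned}$$

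This is a contradiction. $\square$

In this step size range, neither affine examples nor a linearization at $x_{ps}$ can reveal any loss of stability. The next section shows that a loss occurs nevertheless.

## 4 Divergence of corrected methods

We construct an exact outward spiral in $\mathbb R^4$. The distribution maps make the average rotate, and the rotation creates disagreement. A non-quadratic term, which cancels in the average loss, converts this disagreement into an outward force.

Fix $j\ge2$ with $c_j\ne0$. Among the real eigenvectors $u$ of $\mathbf W$ for $\lambda_j$ with $\max_i|u_i|\le1$, choose one that maximizes
$$\nu_j:=\frac1n\sum_iu_i^2 .$$
Then $\sum_iu_i=0$ and $1/n\le\nu_j\le1$. If $\mathbf W$ is circulant, every eigenvalue has an eigenvector of the form $u_i=\cos(2\pi li/n)$, so $\nu_j\ge1/2$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(z,w)$. For an integer $m\ge1$ and a sign $\varsigma=\pm1$, define

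$$\phi(z):=\frac{|z|}m\exp\big(\mathrm im(\arg z+\varsigma\ln|z|)\big),\qquad z\ne0.\tag{12}$$

Lemma 5 provides a $C^\infty$ function $\psi$ that equals $\operatorname{Re}(w^*\phi(z))$ on $\{|z|>1/2,\ m|w|<|z|\}$. Its Hessian is bounded by an absolute constant $C_\psi\ge1$, independently of $m$. Finally, put

$$K(p):=\frac{\gamma c_jQ_j(p)}{1+\gamma\mu c_jQ_j(p)}.$$

**Lemma 2.** *Let $L\ge2\mu$, $0<h\le L/(2C_\psi)$ and $\omega\in(0,\pi)$. Suppose that $K_0:=K(e^{\mathrm i\omega})$ is finite and not real. Set*

$$\eta_0:=\frac{\gamma h^2|\operatorname{Im}K_0|}\omega,\qquad m:=\Big\lceil\frac{4\omega}{\gamma\mu\nu_j\eta_0}\Big\rceil,$$

*and assume that*

$$h|K_0|<1,\qquad\eta_0\le\frac18,\qquad m\ge\frac{2|K_0|}{|\operatorname{Im}K_0|}.\tag{13}$$

*Then there are a noise-free instance in $\mathcal P(1-\nu_j^2\eta_0^2/32)$, an initial point and a number $\delta>0$ such that $\|\bar x_k-x_{ps}\|=e^{\delta k}$ for all $k$. The losses are $C^\infty$, and their Hessians in $x$ lie within $hC_\psi$ of $\mu I$.*

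*Proof.* **Step 1: the instance.** Let $\varsigma$ be the sign of $\operatorname{Im}K_0$. For $\xi\in\mathbb C$ and constants $b,M_i\in\mathbb C$ chosen below, define

$$\ell_i(x;\xi):=\frac\mu2\|x\|^2+hu_i\psi(x)+u_i\operatorname{Re}(b^*w)-L\operatorname{Re}(\xi^*z).$$

Let $\mathcal D_i(x)$ be the point mass at $M_iz/L$. The terms containing $u_i$ cancel in the average, so Assumption 2(a) holds. Condition (b) holds because $\mu+hC_\psi\le L$. Also $\epsilon_i=|M_i|/L$, $\sigma=0$ and $R(0)=0$.

**Step 2: the orbit.** For small $\delta\ge0$, put

$$p=e^{\delta+\mathrm i\omega/m},\qquad\tilde p=e^{\delta+\mathrm i(\omega+\varsigma m\delta)},\qquad K=K(\tilde p).$$

Then $\phi(p^k)=\tilde p^k/m$. We show that

$$z_{i,k}=p^k,\qquad w_{i,k}=-hu_iK\phi(p^k)\tag{14}$$

is a trajectory of (5). Since $h|K|<1$ for small $\delta$, we have $\psi=\operatorname{Re}(w^*\phi(z))$ near every point of (14).

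Along (14), the $w$-component of $g_{i,k}$ is
$$u_i\big[h(1-\mu K)\tilde p^k/m+b\big].$$
The $w$-components of the iterates and of the gradients are thus multiples of $u$. The second line of (5) reduces to $K=\gamma c_jQ_j(\tilde p)(1-\mu K)$, which holds by the definition of $K$. The first line is one affine equation in $b$ with coefficient $\gamma c_j\ne0$. We choose $b$ to solve it.

For the $z$-component, write $z=\varrho e^{\mathrm i\varphi}$. Then
$$\nabla_z\psi=\frac z{\varrho^2}(\varrho\,\partial_\varrho\psi+\mathrm i\,\partial_\varphi\psi),\qquad \varrho\,\partial_\varrho\phi=(1+\mathrm i\varsigma m)\phi,\qquad \partial_\varphi\phi=\mathrm im\phi.$$
Along (14) we have $w^*\phi=-hu_iK^*\varrho^2/m^2$. Therefore

$$hu_i\nabla_z\psi=-u_i^2Fz,\qquad F:=\frac{h^2}m\Big(\frac{\operatorname{Re}K}m+(\varsigma+\mathrm i)\operatorname{Im}K\Big).$$

Choose

$$M_i:=M-u_i^2F,\qquad M:=\mu+\frac{p-1}\gamma.$$

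The $z$-component of $g_{i,k}$ is then $(\mu-u_i^2F-M_i)p^k=-(p-1)p^k/\gamma$ for every agent. On consensual sequences, (5) is ordinary gradient descent. Hence $z_{i,k}=p^k$ satisfies (5), and (14) is a trajectory with $\bar x_k=(p^k,0)$.

**Step 3: the sensitivity.** First take $\delta=0$, and put $t=\omega/(m\gamma\mu)$. Since $m\ge2$, the definition of $m$ gives
$$\nu_j\eta_0/8\le t\le\nu_j\eta_0/4.$$
From $|p-1|\le\gamma\mu t$ and $\operatorname{Re}(p-1)\le0$, we get $|M-\mu|\le\mu t$ and $|M|^2\le\mu^2(1+t^2)$. Next, $h^2|\operatorname{Im}K_0|/m=\mu\eta_0t$, so the last condition in (13) gives
$$\operatorname{Re}F\ge\mu\eta_0t/2,\qquad |F|\le2\mu\eta_0t.$$
Consequently,

$$\begin{aligned}\theta^2\le\frac1{n\mu^2}\sum_i|M_i|^2&\le\frac{|M|^2-2\nu_j\operatorname{Re}(M^*F)+|F|^2}{\mu^2}\\&\le1+t^2-\nu_j\eta_0t+4\eta_0t^2+4\eta_0^2t^2\\&\le1+2t^2-\nu_j\eta_0t\le1-\frac3{32}\nu_j^2\eta_0^2.\end{aligned}$$

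Also $|M_i|\le\mu(1+t+2\eta_0t)<2\mu\le L$. With $m$ fixed, each $M_i$ is continuous in $\delta$. For some $\delta>0$ we therefore still have $\max_i\epsilon_i\le1$ and $\theta^2\le1-\nu_j^2\eta_0^2/16$. This gives $\theta\le1-\nu_j^2\eta_0^2/32$. In particular, $x_{ps}=0$ is the unique stable solution, and $\|\bar x_k\|=e^{\delta k}$. $\square$

**Theorem 3.** *Let Assumption 1 hold and $L\ge2\mu$. Consider a corrected method with $c_j\ne0$ for some $j\ge2$.*

*(i) For every $\gamma>0$, there is an instance with $\theta<1$, $\max_i\epsilon_i\le1$ and smooth, $\mu/2$-strongly convex local losses on which the method diverges exponentially from some initial point. In particular, $\theta^*<1$.*

*(ii) There is an absolute constant $c>0$ such that, if $\gamma L\le\Delta/20$, exponential divergence occurs on an instance in*
$$\mathcal P\big(1-c\,(\nu_j\gamma^2L^2\Gamma_j)^2\big).$$

*Proof.* Take $\omega$ from Lemma 4(ii) with $\zeta=\zeta_j$, and put $K_1=\gamma c_jQ_j(e^{\mathrm i\omega})$. Then $K_1$ is not real, and

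$$K_0=\frac{K_1}{1+\mu K_1},\qquad\operatorname{Im}K_0=\frac{\operatorname{Im}K_1}{|1+\mu K_1|^2}\ne0.$$

**Part (i).** As $h\to0$, we have $\eta_0\to0$ and $m\to\infty$. Thus (13) holds for some $h\le\mu/(2C_\psi)$, and Lemma 2 applies.

**Part (ii).** Take $h=L/(2C_\psi)$. Lemma 4(ii) gives $\mu|K_1|\le\gamma\mu/\Delta\le1/40$, and therefore

$$|K_0|\le\frac{2\gamma}\Delta,\qquad|K_0|\le8|\operatorname{Im}K_0|,\qquad|\operatorname{Im}K_0|\ge\frac{\gamma\Gamma_j\omega}{20},\qquad\omega\ge\frac\Delta{\sqrt2}.$$

It follows that $h|K_0|<1$, $\eta_0\le3(\gamma L/\Delta)^2\le1/8$ and $m\ge4\omega/(\gamma\mu)\ge16$. So (13) holds. Moreover, $\eta_0\ge\gamma^2L^2\Gamma_j/(80C_\psi^2)$, and Lemma 2 gives the claim. $\square$

For DSGTD-GD, the hypothesis $c_j\ne0$ excludes only exact averaging, that is, $\rho=0$. The tracker has its prescribed initial value $\mathbf y_0=\mathbf g_0$. Theorem 3 is consistent with the convergence theorems of [3], which choose the step size after the instance. It shows that a dependence of the constant step size on $\theta$ cannot be avoided.

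## 5 Comparison of the three methods

We first treat DSGD-GD. Part (i) below is a variant of the sufficient condition in [7, Theorem 1], and part (ii) is a converse.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, DSGD-GD is stable if $\gamma\Lambda\le(1-\rho)/2$ and $1-\theta>2\gamma\Lambda^2/(\mu(1-\rho))$.*

*(ii) If $L\ge2\mu$ and $\gamma\mu\le1-\lambda_2$, then DSGD-GD diverges exponentially on an affine instance with $\max_i\epsilon_i\le1$ and*
$$1-\theta\ge\frac{\nu_2}{16}\min\Big\{1,\frac{\gamma L^2}{\mu(1-\lambda_2)}\Big\}.$$

*Proof.* **Part (i).** Let $X_k$ be the vector with entries $(\mathbf E\|\bar x_k-x_{ps}\|^2)^{1/2}$ and $(\mathbf E\|\mathbf d_k\|^2)^{1/2}$. By (4), the Lipschitz continuity of $R_i$ and Minkowski's inequality, we have entrywise

$$X_{k+1}\le\begin{bmatrix}1-\gamma\bar\mu&\gamma\Lambda\\\gamma\Lambda&(1+\rho)/2\end{bmatrix}X_k+C_0\begin{bmatrix}1\\1\end{bmatrix}.$$

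The matrix has spectral radius below one because $\gamma\bar\mu(1-\rho)/2>\gamma^2\Lambda^2$.

**Part (ii).** Let $u$ and $\nu_2$ be as in Section 4, for the eigenvalue $\lambda_2$. For $x=(z,w)\in\mathbb R^2$ and $0<h\le L/2$, take
$$\ell_i(x;\xi)=\frac\mu2\|x\|^2+hu_izw-L\xi z.$$
Let $\mathcal D_i(x)$ be the point mass at $M_iz/L$, where

$$M_i=\mu+\frac\delta\gamma-u_i^2h^2K,\qquad K=\frac\gamma{1+\delta-\lambda_2+\gamma\mu}.$$

Substitution shows that $z_{i,k}=(1+\delta)^k$, $w_{i,k}=-hu_iK(1+\delta)^k$ is a trajectory. At $\delta=0$ we have $K\ge\gamma/(2(1-\lambda_2))$. We can thus choose $h\le L/2$ with
$$h^2K=\tfrac18\min\{\mu,\gamma L^2/(1-\lambda_2)\}.$$
Then $0<M_i\le\mu$ and $\theta=1-\nu_2h^2K/\mu$. Taking $\delta>0$ small proves the claim. $\square$

**Theorem 5.** *Let $\mathbf W$ be a circulant matrix satisfying Assumption 1 with $\rho\ge1/2$. Let $L\ge2\mu$ and $0<\gamma L\le(1-\rho)/160$. Then*

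$$1-\theta^*\asymp\begin{cases}\min\Big\{1,\dfrac{\gamma L^2}{\mu(1-\rho)}\Big\}&\text{for DSGD-GD},\\[3mm]\dfrac{(\gamma L)^4}{(1-\rho)^4}&\text{for DSGTD-GD},\\[3mm]\dfrac{(\gamma L)^4}{(1-\rho)^3}&\text{for EXTRA-GD and exact diffusion}.\end{cases}$$

*If $\mathbf W$ is not circulant, the upper bounds on $1-\theta^*$ are unchanged. The lower bounds then hold with an extra factor $\nu_2$ in the first line and $\nu_2^2$ in the other two.*

*Proof.* Since $\rho\ge1/2$, we have $\rho=\lambda_2$. By Table 1, DSGTD-GD has
$$\Delta=1-\rho,\qquad \Gamma=\Gamma_2=\frac{\rho}{(1-\rho)^2}.$$
For EXTRA-GD and exact diffusion, $|\zeta_j|^2=\tilde\lambda_j$ and $|1-\zeta_j|^2=1-\tilde\lambda_j$. Hence
$$\frac{1-\rho}4\le\Delta\le\frac{1-\rho}2,\qquad \Gamma=\Gamma_2\asymp(1-\rho)^{-3/2}.$$
On $\mathcal P(\theta_0)$ we have $\Lambda\le2L$, so $\gamma\Lambda\le\Delta/20$ in all cases. Since $1-\theta^2\ge1-\theta$, Theorems 1 and 3(ii) give

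$$c\,\nu_2^2(\gamma^2L^2\Gamma)^2\le1-\theta^*\le(680\,\gamma^2L^2\Gamma)^2.$$

Theorem 4 gives the bounds for DSGD-GD. Finally, $\nu_2\ge1/2$ for circulant matrices. $\square$

Theorem 5 can also be read in terms of step sizes. Let $\gamma^*(\theta)$ be the infimum of the step sizes at which a method is unstable on some instance in $\mathcal P(\theta)$. For a fixed circulant network and $\theta$ close enough to one, we obtain Table 2. In particular, the bound (10) has the optimal order.

Table 2: The step size at which stability is first lost.

| Method | Order of $\gamma^*(\theta)$ | Attained by affine instances |
|---|---|---|
| DSGD-GD | $(1-\rho)(1-\theta)\,\mu/L^2$ | yes |
| DSGTD-GD | $(1-\rho)(1-\theta)^{1/4}/L$ | no |
| EXTRA-GD | $(1-\rho)^{3/4}(1-\theta)^{1/4}/L$ | no |

## 6 Conclusion

At a constant step size, a network that averages inexactly loses part of the sensitivity range available to a central learner. For DSGD-GD the loss is linear in the step size and grows with the condition number. Gradient tracking and EXTRA reduce it to fourth order and remove the condition number, and EXTRA loses less by a factor of order $1-\rho$. For these two methods the loss is small, is strictly positive, and cannot be seen on affine problems.

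We have not optimized the constants. On networks with localized eigenvectors, the bounds for corrected methods differ by the factor $\nu_2^2$, although the exponent of $\gamma$ remains exact. Our divergent instances are noise-free and use a specific initial point, and we do not claim that the spiral attracts nearby trajectories. The threshold for nonsymmetric weight matrices remains open.

## References

[1] S.A. Alghunaim, H. Cai, and A.H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. *arXiv:2611.07958*, 2026.

[2] S.A. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Transactions on Signal Processing*, 70:3264–3279, 2022.

[3] L. Deng and Y. Liu. Gradient tracking methods for distributed stochastic optimization problems with decision-dependent distributions. Preprint.

[4] D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48(2):954–998, 2023. Numbering follows arXiv:2011.11173.

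[5] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[6] A. Koloskova, T. Lin, and S.U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *Advances in Neural Information Processing Systems*, 34:11422–11435, 2021.

[7] Q. Li, C.-Y. Yau, and H.-T. Wai. Multi-agent performative prediction with greedy deployment and consensus seeking agents. *Advances in Neural Information Processing Systems*, 35:38449–38460, 2022.

[8] X. Li, M. Meng, and L. Xie. DOT and DOP: Linearly convergent algorithms for finding fixed points of multi-agent operators. *arXiv:2008.06636*, 2020.

[9] C. Mendler-Dünner, J. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *Advances in Neural Information Processing Systems*, 33:4929–4939, 2020.

[10] A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

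[11] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *International Conference on Machine Learning*, pages 7599–7609, 2020.

[12] W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2):944–966, 2015.

[13] Q. Tian, L. Chai, and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. *arXiv:2607.23601*, 2026.

[14] J. Xu, Y. Tian, Y. Sun, and G. Scutari. Distributed algorithms for composite optimization: Unified framework and convergence analysis. *IEEE Transactions on Signal Processing*, 69:3555–3570, 2021.

[15] K. Yuan, B. Ying, X. Zhao, and A.H. Sayed. Exact diffusion for distributed optimization and learning, Part I: Algorithm development. *IEEE Transactions on Signal Processing*, 67(3):708–723, 2019.

## Appendix A. Technical lemmas

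In Lemmas 3 and 4, $\zeta$ is admissible and $r=|\zeta|$. We write $P(p)=(p-\zeta)(p-\zeta^*)$ and $Q(p)=(p-1)/P(p)$.

**Lemma 3.** *Let $\bar r=(1+r)/2$, $\pi_{-1}=0$ and $\pi_k=\sum_{l=0}^k\zeta^l(\zeta^*)^{k-l}$. For all $k\ge0$,*
$$|1-\zeta|\,|\pi_{k-1}|\le4\bar r^k,\qquad|\pi_k-\pi_{k-1}|\le4\bar r^k.$$

*Proof.* The case $k=0$ is clear, so let $k\ge1$. If $\operatorname{Re}\zeta\ge0$, then $|r-\zeta|\le\sqrt2\,|\operatorname{Im}\zeta|$. If $\zeta\in[-1/3,0]$, then $|1-\zeta|\le2(1-r)$. In both cases,
$$|1-\zeta|\le2(1-r)+2|\operatorname{Im}\zeta|.$$
We also have $|\pi_{k-1}|\le kr^{k-1}$ and $|\operatorname{Im}\zeta|\,|\pi_{k-1}|=|\operatorname{Im}\zeta^k|\le r^k$. The binomial theorem gives $\bar r^k\ge r^k+kr^{k-1}(1-r)/2$. Hence
$$r^k+|1-\zeta|\,|\pi_{k-1}|\le3r^k+2(1-r)kr^{k-1}\le4\bar r^k.$$
Both claims follow, since $\pi_k-\pi_{k-1}=\zeta^k-(1-\zeta^*)\pi_{k-1}$. $\square$

**Lemma 4.** *(i) For $|p|=1$,*
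$$|Q(p)|\le\min\Big\{\frac8{1-r},\frac{|p-1|}{(1-r)^2}\Big\},\qquad|\operatorname{Re}Q(p)|\le\frac{3|p-1|^2}{(1-r)^3}.$$

*(ii) There is $\omega\in[(1-r)/\sqrt2,\pi/2]$ such that, at $p=e^{\mathrm i\omega}$,*
$$|Q|\le\frac1{1-r},\qquad|Q|\le7|\operatorname{Im}Q|,\qquad|\operatorname{Im}Q|\ge\frac\omega{19(1-r)|1-\zeta|}.$$

*Proof.* For $p=e^{\mathrm i\omega}$, put $y=|p-1|^2$, $a=|1-\zeta|$, $\beta=1-r^2$ and $\tau=a^2-y$. Direct calculation gives
$$p^*P(p)=\tau+\frac{\beta y}2+\mathrm i\beta\sin\omega,\qquad p^*(p-1)=\frac y2+\mathrm i\sin\omega,\qquad\sin^2\omega=y-\frac{y^2}4.$$
Therefore

$$|P|^2=\tau^2+\beta y\tau+\beta^2y,\qquad\operatorname{Im}Q=\frac{\tau\sin\omega}{|P|^2},\qquad\operatorname{Re}Q=\frac{\frac y2\operatorname{Re}(p^*P)+\beta\sin^2\omega}{|P|^2}.\tag{15}$$

**Part (i).** We have $Q(p)=\sum_{k\ge0}(\pi_k-\pi_{k-1})p^{-k-1}$, so Lemma 3 gives $|Q|\le8/(1-r)$. The other bounds follow from (15), $|P|\ge(1-r)^2$ and $\beta\le2(1-r)$.

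**Part (ii).** Admissibility gives $1-r\le a\le\sqrt2$. Choose $\omega\in(0,\pi)$ so that $\tau=a(1-r)/2$. Then $a^2/2\le y\le2$, and hence $(1-r)/\sqrt2\le\omega\le\pi/2$. By (15),
$$\beta^2y\le|P|^2\le a^2(1-r)^2\big(\tfrac14+a+4\big)\le24\tau^2.$$
The lower bound gives $|Q|\le1/\beta\le1/(1-r)$. The upper bound gives
$$\frac{|\operatorname{Im}Q|}{|Q|}=\frac{\tau\cos(\omega/2)}{|P|}\ge\frac1{\sqrt{48}}>\frac17,\qquad|\operatorname{Im}Q|\ge\frac{\sin\omega}{24\tau}\ge\frac\omega{6\pi a(1-r)}.$$
Since $6\pi<19$, the claim follows. $\square$

**Lemma 5.** *There is an absolute constant $C_\psi\ge1$ with the following property. For every integer $m\ge1$ and sign $\varsigma$, there is $\psi\in C^\infty(\mathbb R^4)$ with $\|\nabla^2\psi\|\le C_\psi$ that equals $\operatorname{Re}(w^*\phi(z))$ on $\{|z|>1/2,\ m|w|<|z|\}$.*

*Proof.* Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $v\in\mathbb C$ and $\varphi\in\mathbb R$, put $\Psi(v,\varphi)=\chi(|v|)\operatorname{Re}(v^*e^{\mathrm i\varphi})$. Define

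$$\psi(z,w):=\frac{|z|^2}{m^2}\,G(z,w),\qquad G(z,w):=\big(1-\chi(4|z|)\big)\,\Psi\Big(\frac{mw}{|z|},\ m(\arg z+\varsigma\ln|z|)\Big),$$

with $G=0$ for $|z|\le1/4$. Since $m$ is an integer, $\psi$ is well defined and smooth. It has the required form on the stated set.

The function $\Psi$ and its first two derivatives are bounded. On the support of $G$ we have $m|w|\le2|z|$. There, both arguments of $\Psi$ have first derivatives $\mathcal O(m/|z|)$ and second derivatives $\mathcal O(m/|z|^2)$. The factor $1-\chi(4|z|)$ obeys the same bounds. So, for $l=0,1,2$, the derivatives of $G$ of order $l$ are $\mathcal O((m/|z|)^l)$. Those of $|z|^2/m^2$ are $\mathcal O(|z|^{2-l}/m^2)$. All implied constants are absolute, and the product rule bounds $\nabla^2\psi$ by an absolute constant. $\square$
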